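# Crystals and quasicrystals in the sloppy model universality class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessians of sloppy models have eigenvalues spread almost evenly in logarithm. Waterfall et al. traced this to a Vandermonde ensemble, analyzed it for nearly equal parameters, and expected true universality only when the number of parameters tends to infinity. We determine the local level statistics in that limit, for a wide class of analytic models with parameters spread over any fixed range. At each depth in the spectrum, an electrostatic problem singles out a set of unresolved parameter values. When this set is one interval, the logarithms of the eigenvalues form an equally spaced ladder, even if the parameters are random. When it consists of $g$ intervals, they form an explicit quasicrystal with $g$ frequencies. The model enters only through its domain of analyticity. Widely separated intervals contribute independent ladders, as the conjectured Vandermonde subsystems should, and many such intervals produce Poisson statistics.

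---

A model is called *sloppy* when the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of its cost Hessian drop by a similar factor from each one to the next. Waterfall et al. [1] proposed that such models form a universality class, represented by the matrices $H=V^\top A^\top AV$ with $V$ the Vandermonde matrix of the parameters. For fixed $N$ and a vanishing range of parameters they found rigidly spaced levels. For a wide range they observed Poisson statistics, and conjectured that the spectrum superimposes those of rigid "Vandermonde subsystems". In random matrix theory, however, a universality class is a limit as $N\to\infty$ of the statistics of neighboring levels, shared by many ensembles. Here we prove that the Vandermonde ensemble has such a limit, and we identify it.

The sum of exponentials shows what is at stake. With decay rates $\gamma_i=e^{p_i}$, the Hessian in [1] is $H_{ij}=2\gamma_i\gamma_j/(\gamma_i+\gamma_j)^2$. Let the $p_i$ be independent and uniform on $[-\epsilon,\epsilon]$. Write $\mathbf K(u)$ and $\mathbf K'(u)$ for the complete elliptic integrals of the first kind with modulus $e^{-2u}$ and the complementary modulus, and define $u_k$ by

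$$\frac kN=\frac1{\pi\epsilon}\int_{u_k}^{\epsilon}\frac{e^{-u}\,\mathbf K'(u)\sinh 2u}{\sqrt{\sinh^2\epsilon-\sinh^2u}}\,du .$$

We will show that for every $\epsilon>0$, almost surely, all but $o(N)$ of the spacings satisfy

$$\log\frac{\lambda_k}{\lambda_{k+1}}=\frac{2\pi\,\mathbf K(u_k)}{\mathbf K'(u_k)}+o(1).\tag{1}$$

The randomness disappears from the individual spacings. At the stiff end, (1) is close to $\pi^2/(2\epsilon+\log4)$ unless $\epsilon$ is small. For the radionuclides of [1], where $2\epsilon=3.5$, this is 0.88 decades, in line with the spacing reported there. The Poisson statistics seen at $2\epsilon=50$ and $N=48$ do not survive when $N$ grows at that range.

Earlier results do not reach this regime. Approximation theory gives geometric upper bounds on singular values [2] and on the widths of model manifolds [3], and the limit $\epsilon\to0$ at fixed $N$ is understood in detail [4]. Precise asymptotics are known for certain fixed integral operators [5,6]. The closest to our result is that of Bertola, Katsevich and Tovbis [6], who used Riemann–Hilbert analysis to locate the singular values of a Hilbert transform on several intervals at the crossings of a line with a theta divisor. We find the same kind of set for matrices with random or irregular parameters, at indices proportional to $N$, and for kernels with no integrable structure.

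Our proof adapts three existing ideas. The first is the constrained equilibrium problem of Rakhmanov [7–9], which gives the mean density of levels. The second is Kotani theory [10], together with the discovery by Simon and Krüger [11] that leading-order asymptotics can determine almost all recurrence coefficients of orthogonal polynomials. The third is the description of reflectionless operators by harmonic measures [12]. The eigenvectors of $H$ obey no three-term recurrence in general, and a rank-one identity, Eq. (9) below, takes its place.

*Which models belong to the class?* We impose three conditions. First, $A$ does not change with $N$, as happens when the model is a sum of $N$ terms of one form with one parameter each. Allowing amplitudes $a_i>0$, the Hessian is

$$H_{ij}=a_ia_jK(x_i,x_j),\qquad K(z,w)=\sum_{m,n\ge0}(A^\top A)_{mn}z^m\bar w^n,$$

with $A$ real.

Second, $K$ is *admissible*. This means that its reproducing kernel Hilbert space $\mathcal H$ consists of holomorphic functions on the unit disc $\mathbb D$, that the polynomials form a dense subspace, and that multiplication by $z$ is a bounded operator $M$ with $M^*M-I$ compact. The disc is a normalization, reached from other domains by a conformal change of parameter.

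An example is $A^\top A=\Delta(T+C)\Delta$. Here $\Delta$ is positive and diagonal with ratios of consecutive entries tending to one, $T$ is Toeplitz with a continuous positive symbol, $C$ is compact, and $T+C$ is positive definite. After rescaling by $\Delta$, the operator $M$ is the shift modulo compact operators, and the shift commutes with $T+C$ modulo compact operators, so this kernel is admissible. For exponentials we put

$$\gamma=e^p=\frac{1+x}{1-x},$$

which gives $K=(1-z\bar w)^{-2}$, $A^\top A=\mathrm{diag}(1,2,3,\dots)$ and $a_i=(1-x_i^2)/\sqrt2$. We use the coordinates $x$, $\gamma$ and $p$ interchangeably for all models.

Third, the parameters are *regular*. Let

$$G(z,w)=\log\left|\frac{1-z\bar w}{z-w}\right|,\qquad G\nu(z)=\int G(z,x)\,d\nu(x).$$

We require distinct points $x_i$ in a fixed interval $[-\varrho,\varrho]$ with $\varrho<1$. Their empirical distribution must converge to a measure $\sigma$ with $G\sigma$ continuous, and

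$$\frac1{N^2}\sum_{i\ne j}G(x_i,x_j)\to\int G\sigma\,d\sigma,\qquad \max_i|\log a_i|=o(N).\tag{2}$$

Points and amplitudes may depend on $N$. By the strong law for U-statistics, independent samples from a bounded density on $[-\varrho,\varrho]$ satisfy the conditions on the points almost surely.

*What is the limit?* We call $D_k=-\frac12\log\lambda_k$ the *levels*. For $\ell>0$, let $\nu_\ell$ minimize

$$\int G\nu\,d\nu-2\ell\,\nu(\mathbb R)\qquad\text{over }0\le\nu\le\sigma,\tag{3}$$

and put $\Sigma_\ell=\{G\nu_\ell=\ell\}$ and $\ell_*=\max G\sigma$. Informally, $\Sigma_\ell$ holds the parameters that data of precision $e^{-N\ell}$ cannot resolve individually. If $\Sigma_\ell$ is a finite union of disjoint closed intervals, we discard any that are single points and call the rest *bands*. Proposition 1 will show that this happens for every $\ell$ when the density of $p$ is piecewise concave, for example a histogram.

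For a compact set $\Sigma\subset(-1,1)$ of positive capacity, let $\kappa$ be the measure on $\Sigma$ whose potential $W=G\kappa$ equals one on $\Sigma$, up to a polar set. Its mass $c$ is the capacity. We write $\kappa_\ell$, $W_\ell$ and $c(\ell)$ when $\Sigma=\Sigma_\ell$.

If $\Sigma$ has $g$ bands, let $\mathbf c=(c_1,\dots,c_g)$ list their $\kappa$-masses. Let $\mathbf h=(h_1,\dots,h_g)$, where $h_b$ is harmonic in $\mathbb D\setminus\Sigma$, equals one on band $b$, and vanishes on the other bands and on the unit circle. In the torus $\mathbb R^g/\mathbb Z^g$, define

$$\Theta_\Sigma=\Big\{\tfrac12\sum_{r=1}^{g-1}\eta_r\,\mathbf h(\xi_r)\ :\ \eta_r=\pm1,\ \xi_r\text{ in the }r\text{th closed gap}\Big\}.$$

The quasicrystal with phase $\theta$ is

$$\Lambda_\Sigma(\theta)=\{s\in\mathbb R:\ \theta+s\,\mathbf c\in\Theta_\Sigma\}.$$

For one band, $\Theta_\Sigma=\{0\}$ and $\Lambda_\Sigma(\theta)$ is a ladder with spacing $1/c$. We identify discrete sets with counting measures and use the vague topology.

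**Theorem 1.** *Let $K$ be admissible and the parameters regular. Let $J\subset(0,\ell_*)$ be an interval such that $\Sigma_\ell$ has finitely many bands for almost every $\ell\in J$. Draw $\ell$ uniformly from $J$, and let $\Xi_N=\sum_k\delta_{D_k-N\ell}$.*

*(a) Every subsequential limit in law of $(\ell,\Xi_N)$ has the form $(\ell,\Lambda_{\Sigma_\ell}(\theta))$. Given $\ell$, the law of $\theta$ is invariant under the flow $\theta\mapsto\theta+s\mathbf c$. In particular it is uniform if $c_1,\dots,c_g$ are rationally independent.*

*(b) Suppose that the $x_i$ are independent with a common bounded density, that $a_i=a(x_i)$ with $a$ continuous and positive, and that we also average over the $x_i$. Then $(\ell,\Xi_N)$ converges in law to $(\ell,\Lambda_{\Sigma_\ell}(\theta))$ with $\theta$ uniform given $\ell$, whatever the values of $c_1,\dots,c_g$.*

*(c) If $\Sigma_\ell$ has one band for almost every $\ell\in J$, then for each $\delta>0$ only $o(N)$ indices with $D_k/N\in J$ have*

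$$\left|\log\frac{\lambda_k}{\lambda_{k+1}}-\frac2{c(D_k/N)}\right|>\delta .$$

We work with functions in place of eigenvectors. Put $\mu=\sum_ia_i^2\delta_{x_i}$. The matrix $H$ equals $EE^*$, where $E:\mathcal H\to\mathbb C^N$ sends $f$ to $(a_if(x_i))_i$. Hence $\mathcal H$ has an orthonormal basis $f_1,f_2,\dots$, real on the real axis, such that

$$\int f f_j\,d\mu=\lambda_j\langle f,f_j\rangle\qquad(f\in\mathcal H),\tag{4}$$

with $\lambda_j=0$ exactly when $j>N$. The functions $\varphi_j=f_j/\sqrt{\lambda_j}$, $j\le N$, form an orthonormal basis of $L^2(\mu)$, and the $E\varphi_j$ are the unit eigenvectors of $H$. We set

$$\omega_{jk}=\varphi_j\varphi_k\,\mu,\qquad X_{jk}=\int x\,d\omega_{jk},\qquad q_{jk}=\lambda_j/\lambda_k .$$

The $\omega_{jk}$ are the spectral measures of the real symmetric matrix $X$. For a finite set $S\subset\mathbb D$, let $K_S$ be the matrix of $K$ on $S$.

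**Lemma 1.** *(i) For $|w|<1$ the operator $Q_wf=(f-f(w))/(z-w)$ is bounded and norm continuous in $w$, and $C_w=Q_w-M^*(1-wM^*)^{-1}$ is compact.*

*(ii) Uniformly for sets $S$ of at most $N$ points and $w\notin S$, all in a fixed compact subset of $\mathbb D$,*

$$\log\frac{\det K_{S\cup\{w\}}}{\det K_S}=-2\sum_{x\in S}G(x,w)+o(N).\tag{5}$$

*(iii) There is $k_0$, independent of $N$, with $\lambda_{k+k_0}\le\varrho\lambda_k$ for all $k$.*

*Proof.* For $|w|<1$, the operator $M-w$ is injective and left invertible modulo compact operators, so it is bounded below, locally uniformly in $w$. By density of the polynomials, its range is $\{f:f(w)=0\}$. Thus $Q_w$ is locally bounded, and $Q_w-Q_{w'}=(w-w')Q_wQ_{w'}$ gives continuity. Also $M$ is Fredholm, so $MM^*-I$ is compact. For $|w|>1$, the operator $M-w$ is injective and Fredholm of index zero, so $M$ has spectral radius one. Finally, $(M-w)M^*(1-wM^*)^{-1}-I$ is compact. Multiplying it on the left by $Q_w$ proves (i).

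Since $\limsup\|z^n\|^{1/n}\le1$, the space $\mathcal H$ contains the Hardy space of any disc of radius greater than one. It is contained in that of any disc of radius less than one, and both inclusions are continuous. The ratio of determinants in (5) is $\sup\{|f(w)|^2:\|f\|\le1,\ f|_S=0\}$. In a Hardy space, factoring out a Blaschke product shows that the logarithm of this supremum is $-2\sum_{x\in S}G(x,w)+O(1)$, with $G$ the Green function of that disc. Letting the radii tend to one proves (ii).

For (iii), take a closed subspace $L'$ of finite codimension $k_0-1$ on which $\|zf\|^2\ge\varrho\|f\|^2$, and let $L=\{f_1,\dots,f_{k-1}\}^\perp$. For $f\in L\cap L'$,

$$\int|xf|^2d\mu\le\varrho^2\lambda_k\|f\|^2\le\varrho\lambda_k\|zf\|^2 .$$

The space $z(L\cap L')$ has codimension at most $k+k_0-1$, so the min–max principle applies. $\square$

*How many levels lie at each depth?* The next two lemmas give the leading order. They adapt standard arguments [7–9] to our setting.

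**Lemma 2.** *The sets $\Sigma_\ell$ decrease with $\ell$, and $\nu_\ell=\int_0^\ell\kappa_s\,ds$ for $\ell\le\ell_*$. The function $c(\ell)$ is a positive nonincreasing probability density on $(0,\ell_*)$.*

*Proof.* If $0\le\nu\le\sigma$, then $G\nu$ and $G(\sigma-\nu)$ are lower semicontinuous with a continuous sum, so both are continuous. The functional (3) is strictly convex. By its first variation and the maximum principle, the minimizer is characterized by

$$G\nu_\ell\le\ell\ \text{ everywhere},\qquad \nu_\ell=\sigma\ \text{ off }\Sigma_\ell.\tag{6}$$

Thus $\nu_\ell=\sigma$ exactly when $\ell\ge\ell_*$. For smaller $\ell$, the set $\Sigma_\ell\subset\operatorname{supp}\sigma$ has positive $\sigma$-measure, hence positive capacity.

Let $\ell<\ell'$ and $v=G\nu_{\ell'}-G\nu_\ell$. Where $v>\ell'-\ell$ we have $G\nu_\ell<\ell$, so $v$ is subharmonic there. Where $v<0$ we have $G\nu_{\ell'}<\ell'$, so $v$ is superharmonic there. By the maximum principle both sets are empty. It follows that $\Sigma_{\ell'}\subset\Sigma_\ell$ and that $v=\ell'-\ell$ on $\Sigma_{\ell'}$.

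As $v$ is harmonic off $\Sigma_\ell$ and superharmonic off $\Sigma_{\ell'}$, we get $W_{\ell'}\le v/(\ell'-\ell)\le W_\ell$ at nonreal points. Riemann sums give $G\nu_\ell=\int_0^\ell W_s\,ds$ at these points, and this determines $\nu_\ell$. $\square$

Put $k(\ell)=\#\{j:D_j\le N\ell\}$ and $T_k(w)=\sum_{j\le k}|\varphi_j(w)|^2$.

**Lemma 3.** *For $0<\ell<\ell_*$ and nonreal $w\in\mathbb D$,*

$$\frac1N\sum_{j\le k(\ell)}\omega_{jj}\to\nu_\ell,\qquad \frac1{2N}\log T_{k(\ell)}(w)\to\int_0^\ell\big(1-W_s(w)\big)\,ds .$$

*Proof.* Choose a subset $S$ of the points $x_i$ with probability proportional to $e^{2N\ell|S|}\det H_S$, and let $\nu_S=N^{-1}\sum_{x\in S}\delta_x$. Iterating (5) gives

$$\log\det H_S=-\sum_{x\ne x'\in S}G(x,x')+o(N^2).$$

By (2), the limit of $N^{-2}\sum_{i\ne j}(G(x_i,x_j)-L)_+$ tends to zero as $L\to\infty$. So whenever $\nu_S\to\nu$, the logarithm of the weight of $S$, divided by $-N^2$, converges to the value of (3) at $\nu$. The possible limits $\nu$ are exactly the measures between $0$ and $\sigma$, and there are only $2^N$ subsets. Hence $\nu_S$ lies in any given weak neighborhood of $\nu_\ell$, except with probability at most $e^{-\delta N^2}$ for some $\delta>0$.

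Expanding determinants in principal minors gives

$$\mathbb P(x_i\in S)=\sum_{j\le N}\frac{\omega_{jj}(\{x_i\})}{1+e^{2(D_j-N\ell)}},\qquad
Z_\ell:=\mathbb E\,\frac{\det K_{S\cup\{w\}}}{\det K_S}=\sum_{j\ge1}\frac{|f_j(w)|^2}{1+e^{2N\ell}\lambda_j}.\tag{7}$$

The first identity and the continuity of $\nu_\ell$ in $\ell$ prove the first claim. By (5) and the concentration just shown, $Z_\ell=\exp(-2NG\nu_\ell(w)+o(N))$. For $\ell'<\ell$, the second identity gives

$$e^{2N\ell'}(Z_{\ell'}-2Z_\ell)\le T_{k(\ell)}(w)\le2e^{2N\ell}Z_\ell .$$

Here $Z_\ell=o(Z_{\ell'})$ by Lemma 2. Now let $\ell'\uparrow\ell$. $\square$

*How can the leading order control a single spacing?* Let $\hat\varphi_j(w)=\int\varphi_j(x)(w-x)^{-1}d\mu(x)$. Integrate the identity $\varphi_k(w)/(w-x)=\varphi_k(x)/(w-x)+Q_w\varphi_k(x)$ against $\varphi_j\mu$, and apply (4) to $f_j$. This gives

$$\hat\varphi_j(w)\varphi_k(w)=\int\frac{d\omega_{jk}}{w-x}+\sqrt{q_{jk}}\,\langle Q_wf_k,f_j\rangle .\tag{8}$$

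Applying (4) to $f_k$ gives $\langle M^{*n}f_k,f_j\rangle=\sqrt{q_{jk}}\int x^nd\omega_{kj}$. Lemma 1(i) therefore yields

$$\hat\varphi_j(w)\varphi_k(w)=\Pi_{jk}(w)+\sqrt{q_{jk}}\,\langle C_wf_k,f_j\rangle,\qquad
\Pi_{jk}(w)=\int\frac{d\omega_{jk}}{w-x}+q_{jk}\int\frac{x\,d\omega_{kj}}{1-wx}.\tag{9}$$

The left side is a matrix of rank at most one. The kernel appears explicitly only in the compact remainder. Although $\omega_{jk}=\omega_{kj}$, we keep the order of the indices for later use.

We now view the spectrum from a typical level. Choose $k$ uniformly in $\{1,\dots,N\}$, put $\ell=D_k/N$ and $d_j=D_{k+j}-D_k$, and shift all other indices so that $k$ becomes $0$. By Lemmas 2 and 3, the law of $\ell$ tends to $c(\ell)\,d\ell$. For $0<\ell_1<\ell_2<\ell_*$, the same lemmas give

$$\frac1N\sum_{k(\ell_1)<k\le k(\ell_2)}(D_{k+1}-D_k)\to\ell_2-\ell_1,\tag{10}$$

so each $d_j$ is tight. By (4) and symmetry, $|X_{jk}|\le\|M\|e^{-|D_j-D_k|}$. By Lemma 1(iii) this decays exponentially in $|j-k|$, uniformly in $N$.

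Along a subsequence, then, $(\ell,d,X)$ converges in law. The limit $X$ is a bounded symmetric operator on $l^2(\mathbb Z)$. The uniform decay makes the entries of all powers of $X$ converge, and with them the spectral measures. We keep the same notation in the limit, with $q_{jk}=e^{2(d_k-d_j)}$. Conditionally on $\ell$, the matrix $X$ and the increments of $d$ are jointly stationary under shifts of the index. We write $\mathbb E_\ell$ for the conditional expectation.

**Lemma 4.** *For almost every $\ell\in J$, the limit has the following properties.*

*(i) $c(\ell)\,\mathbb E_\ell d_1\le1$.*

*(ii) $c(\ell)\,\mathbb E_\ell\,\omega_{00}=\kappa_\ell$. In particular the spectrum of $X$ lies in the bands almost surely.*

*(iii) Almost surely, all $2\times2$ minors of $\Pi(w)$ vanish for $w\in\mathbb D\setminus\Sigma_\ell$.*

*(iv) Almost surely, every $\Pi_{jj}$ has purely imaginary boundary values almost everywhere on $\Sigma_\ell$.*

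*Proof.* Fatou's lemma and (10) give (i), and Lemma 3 gives (ii). Compactness of $C_w$ implies $N^{-1}\sum_{k\le N}\|C_wf_k\|^2\to0$. So the remainder in (9) vanishes in the limit for each nonreal $w$, and (iii) follows by analyticity.

For (iv), let $w=s+\mathrm iy$ with $y>0$ and $|w|\le(1+\varrho)/2$, and let $C$ bound $\|Q_w\|$ on this disc. A prime on a sum will mean that the term $j=k$ has weight $\frac12$. At finite $N$, define

$$\tau_k=\frac{|\varphi_k(w)|^2}{\sum'_{j\le k}|\varphi_j(w)|^2},\qquad v_k^2=\sideset{}{'}\sum_{j\le k}\big|(w-X)^{-1}_{kj}\big|^2 .$$

The inequality $t/(1+t/2)\le\log(1+t)$, used in the same way by Simon [10], gives $\tau_k\le\log(T_k/T_{k-1})$. Since $q_{kj}\le1$ for $j\le k$, Eq. (8) and Bessel's inequality give

$$|\hat\varphi_k\varphi_k|^2=\tau_k\sideset{}{'}\sum_{j\le k}|\hat\varphi_k\varphi_j|^2\le\tau_k(v_k+C)^2 .$$

Hence $2|\hat\varphi_k\varphi_k|\le\tau_k/(2y)+2y(v_k+C)^2$.

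Sum this over $k(\ell_1)<k\le k(\ell_2)$ and divide by $N$. The bound on $\sum\tau_k$ telescopes and is evaluated by Lemma 3. The $v_k$ are bounded by $1/y$ and converge in law, because the resolvent is a uniform limit of polynomials in $X$. Since $\ell_1$ and $\ell_2$ are arbitrary, for almost every $\ell$ we obtain

$$2c\,\mathbb E_\ell|\Pi_{00}(w)|\le\frac{1-W_\ell(w)}y+2yc\,\mathbb E_\ell(v_0+C)^2 .\tag{11}$$

This holds first for a countable dense set of $w$, and then for all of them by continuity.

By stationarity and the symmetry of $X$, the two halves of a row of the resolvent have equal mean square norms. With (ii) this gives

$$2yc\,\mathbb E_\ell v_0^2=\int\frac{y\,d\kappa_\ell(x)}{|w-x|^2}.$$

Take $s$ inside a band, where $\kappa_\ell$ has a continuous density $\kappa_\ell'$, and let $y\downarrow0$. Each term on the right of (11) tends to $\pi\kappa'_\ell(s)$. By (ii), so does $-c\,\mathbb E_\ell\operatorname{Im}\Pi_{00}(w)$. The nonnegative quantity $|\Pi_{00}|+\operatorname{Im}\Pi_{00}$ therefore has mean tending to zero. Fatou's lemma, Fubini's theorem and stationarity give (iv). $\square$

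*Which sequences of levels have these properties?* The answer is deterministic. We pass to the right half-plane by $\zeta=(1+w)/(1-w)$ and write the bands there as $[\alpha_b,\beta_b]$. Let

$$R(\zeta)=\prod_{b=1}^g(\zeta^2-\alpha_b^2)(\zeta^2-\beta_b^2),$$

with $\sqrt R\sim\zeta^{2g}$ holomorphic off the bands and their mirror images.

**Lemma 5.** *Let $\Sigma$ have $g$ bands. Let $X$ be a real symmetric operator on $l^2(\mathbb Z)$ with spectrum in $\Sigma$, and let the $d_j$ be real numbers for which (iii) and (iv) of Lemma 4 hold. Then the $d_j$ are distinct, and there are points $\theta_j\in\Theta_\Sigma$, defined by a rule that commutes with shifts of the index, such that*

$$\theta_k=\theta_j+(d_k-d_j)\,\mathbf c .\tag{12}$$

*Proof.* Define $P_{jk}$ by $P_{jk}\,d\zeta=\Pi_{jk}\,dw$. Using $\omega_{jk}(\mathbb R)=q_{jk}\,\omega_{kj}(\mathbb R)$, we find

$$P_{jk}(\zeta)=\int\frac{d\omega_{jk}(\gamma)}{\zeta-\gamma}-q_{jk}\int\frac{d\omega_{kj}(\gamma)}{\zeta+\gamma},\qquad P_{jk}(-\zeta)=q_{jk}P_{kj}(\zeta).\tag{13}$$

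By (iii), $P_{jk}P_{kj}=P_{jj}P_{kk}$. For $j\ne k$ we will determine the modulus of $F=P_{jk}/P_{kj}$ and then use that $F$ is single valued.

*Step 1: distinct levels.* Let $\Gamma=(1+X)(1-X)^{-1}$, which is positive definite. At infinity $P_{jk}=(1+q_{jk})\Gamma_{jk}\zeta^{-2}+O(\zeta^{-3})$, so

$$\Gamma_{jk}^2\cosh^2(d_j-d_k)=\Gamma_{jj}\Gamma_{kk}.$$

Hence $\Gamma_{jk}\neq0$ and $d_j\ne d_k$. The function

$$B_{jk}=P_{jk}-P_{kj}=(q_{kj}-q_{jk})(\zeta+\Gamma)^{-1}_{jk}$$

is therefore not identically zero. It is holomorphic in the right half-plane and real on the real axis.

*Step 2: the diagonal.* As a function of $\zeta^2$, $-P_{jj}=\int2\gamma(\gamma^2-\zeta^2)^{-1}d\omega_{jj}$ is a Herglotz function. Its boundary argument is $0$ to the left of the bands, $\pi$ to their right, and $\pi/2$ on them by (iv). In each gap the function increases, so the argument is $\pi$ up to some point and $0$ afterwards. The boundary argument determines a Herglotz function up to a positive factor. Thus

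$$P_{jj}=2\Gamma_{jj}\,\frac{\prod_{r=1}^{g-1}(\zeta^2-\xi_{jr}^2)}{\sqrt{R(\zeta)}},\tag{14}$$

with $\xi_{jr}$ in the $r$th closed gap. By (13) and (14), $F$ is holomorphic and nonzero on the imaginary axis and at infinity, and $|F|=q_{jk}$ there.

*Step 3: the bands.* At almost every point of $\Sigma$, all boundary values from above exist, $P_{jj}=-\mathrm i\rho_j$ with $\rho_j>0$, and $B_{jk}\ne0$ for all $j\ne k$. By (iii) we may write $P_{jk}=-\mathrm i\sqrt{\rho_j\rho_k}\,z_j/z_k$ with nonzero complex numbers $z_j$. Since $B_{jk}$ is real, either $|z_j|=|z_k|$ or $z_j/z_k$ is imaginary. Since it is also nonzero, $z_j/z_k$ is never real.

Suppose $|z_j|\ne|z_k|$. A third number $z_m$ differs in modulus from one of them, say $z_k$. Then $z_j/z_k$ and $z_m/z_k$ are both imaginary, so $z_j/z_m$ is real, a contradiction. Hence $|F|=1$ and $P_{jk}+P_{kj}$ is imaginary almost everywhere on $\Sigma$.

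The function $U=(P_{jk}+P_{kj})\sqrt R$ therefore has real boundary values, which agree on the two sides of $\Sigma$. It is bounded near $\Sigma$, because $U^2=B_{jk}^2R+4RP_{jj}P_{kk}$. By Morera's theorem it is holomorphic across $\Sigma$. The formula

$$F=\frac{U+B_{jk}\sqrt R}{U-B_{jk}\sqrt R}$$

now shows that $F$ is continuous up to each side of each band, with modulus one.

At a band edge $\gamma_0$, use the variable $t=\sqrt{\zeta-\gamma_0}$. The map $t\mapsto-t$ exchanges the numerator and the denominator, whose product is $4RP_{jj}P_{kk}$. By (14), each vanishes to order $n$ in $t$, where $n$ counts the points $\xi_{jr},\xi_{kr}$ equal to $\gamma_0$. So $F(\gamma_0)=(-1)^n$.

*Step 4: zeros and poles.* If $\xi_{jr}$ is inside a gap, then by (iii) the $j$th row or the $j$th column of $P$ vanishes there. They cannot both vanish. If they did, every $B_{jk}(\xi_{jr})$ would be zero and the $j$th basis vector would be an eigenvector of $\Gamma$, contrary to Step 1. Put $\eta_{jr}=1$ if the row vanishes and $\eta_{jr}=-1$ if the column does. At a band edge put $\eta_{jr}=1$.

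At any point of the half-plane off $\Sigma$, (iii) lets us write the order of vanishing of $P_{jk}$ as $m_j+n_k$ with nonnegative integers $m_j,n_k$. The sum $m_j+n_j$ is one at the points $\xi_{jr}$, where necessarily $m_j-n_j=\eta_{jr}$, and zero elsewhere. The order of $F$ is $(m_j-n_j)-(m_k-n_k)$.

*Step 5: winding numbers.* Let $G_\Sigma$ be the Green function of the half-plane slit along $\Sigma$. The previous steps and the maximum principle give

$$\log|F|=2(d_k-d_j)(1-W)-\sum_r\eta_{jr}G_\Sigma(\cdot,\xi_{jr})+\sum_r\eta_{kr}G_\Sigma(\cdot,\xi_{kr}),$$

where points at band edges are omitted. Taking the flux through a tight loop around band $b$, the winding number of $F$ on that loop is

$$2(d_k-d_j)c_b-\sum_r\eta_{jr}h_b(\xi_{jr})+\sum_r\eta_{kr}h_b(\xi_{kr}).\tag{15}$$

Since $F(\bar\zeta)=\overline{F(\zeta)}$, each side of the band contributes half of the winding. The winding number is thus even exactly when $F$ takes the same value at both ends. By Step 3, it has the parity of the number of points $\xi_{jr},\xi_{kr}$ at those ends. Now $h_b$ is one at those ends and zero at all other band edges. Restoring the omitted points therefore makes (15) an even integer. This is (12), with $\theta_j=-\frac12\sum_r\eta_{jr}\mathbf h(\xi_{jr})$. $\square$

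Every level therefore belongs to $\Lambda_\Sigma(\theta_0)$. To see that no point of this set is skipped, we count them.

**Lemma 6.** *The points of $\Lambda_\Sigma(\theta)$ can be listed, possibly with repetitions, as $s_j=j/c+O(1)$, $j\in\mathbb Z$, with a constant depending only on $\Sigma$.*

*Proof.* For $0\ne\mathbf n\in\mathbb R^g$, extend $\mathbf n\cdot\mathbf h$ by odd reflection in the imaginary axis. Its $\zeta$-derivative is even, is $O(\zeta^{-2})$ at infinity, is imaginary on the bands, and has at most inverse square root singularities at their edges. By Liouville's theorem,

$$2\partial_\zeta(\mathbf n\cdot\mathbf h)=\frac{Y_{\mathbf n}(\zeta^2)}{\sqrt{R(\zeta)}}\tag{16}$$

for a nonzero real polynomial $Y_{\mathbf n}$ of degree at most $g-1$.

Parametrize the $r$th gap and its sign by

$$\xi_r=\tfrac12(\beta_r+\alpha_{r+1})-\tfrac12(\alpha_{r+1}-\beta_r)\cos2\pi t_r,\qquad \eta_r=\operatorname{sgn}\sin2\pi t_r .$$

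Then $\frac12\eta_r\mathbf h(\xi_r)$ traces a closed curve in the torus. Its continuous lift $\mathbf A_r(t_r)$ advances by $\mathbf 1_{r+1}-\mathbf 1_r$ in each period, where the $\mathbf 1_b$ are the coordinate vectors. By (16), $\mathbf n\cdot\mathbf A_r'$ equals $Y_{\mathbf n}(\xi_r^2)$ times a smooth nonvanishing function.

The map $\Psi(t,s)=\sum_r\mathbf A_r(t_r)-s\mathbf c$ is a local diffeomorphism of $\mathbb R^g$. Otherwise some $\mathbf n\ne0$ would annihilate all its partial derivatives at a point. Then $Y_{\mathbf n}$ would have $g-1$ positive zeros, hence no zero on $(-\infty,0]$, and $\mathbf n\cdot\mathbf h$ would have nonzero flux through the imaginary axis. But by Green's identity this flux is $2\pi\,\mathbf n\cdot\mathbf c=0$.

Since $\Psi$ differs from an invertible linear map by a bounded function, it is proper, and hence a diffeomorphism. The points of $\Lambda_\Sigma(\theta)$ are the last coordinates of $\Psi^{-1}(\theta-\mathbf m)$ for $\mathbf m\in\mathbb Z^g$. By periodicity these depend only on $j=\sum_bm_b$. Taking $\theta\in[0,1)^g$ and summing the coordinates of $\Psi$ gives $cs_j=j+O(1)$. $\square$

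*Proof of Theorem 1(a) and (c).* Let $n_j$ count the points of $\Lambda_{\Sigma_\ell}(\theta_0)$ in $(d_j,d_{j+1}]$, with the repetitions of Lemma 6. By Lemma 5 this sequence is stationary and $n_j\ge1$. Lemma 6 gives $n_0+\dots+n_{m-1}\le c\,d_m+O(1)$. Taking means and letting $m\to\infty$, we find

$$1\le\mathbb E_\ell n_0\le c\,\mathbb E_\ell d_1\le1,$$

where the last inequality is Lemma 4(i). So $\{d_j\}=\Lambda_{\Sigma_\ell}(\theta_0)$ almost surely, and $c\,\mathbb E_\ell d_1=1$. For one band this says that $d_1=1/c(\ell)$ in every subsequential limit. As $c$ is continuous almost everywhere, (c) follows.

For (a), Lemma 1(iii) confines $\Xi_N$ to a compact set of configurations. Let $\Phi\geq0$ be bounded and continuous, with $\ell$-support inside $J$. Cutting the range of $N\ell$ at the levels gives

$$\int_J\Phi(\ell,\Xi_N)\,d\ell\ \ge\ \frac1N\sum_{k<N}\int_0^{D_{k+1}-D_k}\Phi\Big(\frac{D_k+s}N,\ \sum_j\delta_{D_j-D_k-s}\Big)\,ds .$$

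Along a subsequence where $(\ell,d,X)$ converges, the lower limit is at least

$$\int_Jd\ell\;c(\ell)\,\mathbb E_\ell\int_0^{d_1}\Phi\big(\ell,\Lambda_{\Sigma_\ell}(\theta_0+s\mathbf c)\big)\,ds .$$

This defines a measure of total mass $|J|$, so the inequality between the limiting measures is an equality. The law of $\theta$ given $\ell$ is therefore

$$c\,\mathbb E_\ell\int_0^{d_1}\delta_{\theta_0+s\mathbf c}\,ds=\frac cm\,\mathbb E_\ell\int_0^{d_m}\delta_{\theta_0+s\mathbf c}\,ds\qquad(m\ge1).\tag{17}$$

Letting $m\to\infty$ shows that it is invariant under the flow. $\square$

The proof also shows that every window of length $L$ holds $cL+O(1)$ levels of the limit, so the number variance is bounded.

*What becomes of the randomness in the parameters?* It goes into the phase. We will show that adding one resolved parameter translates $\theta$ by a definite amount, while one parameter among $N$ cannot affect the limiting law. Until the end of the proof of (b) we assume its hypotheses. Lemma 4 was deduced from limits of averages of bounded quantities (truncate $d_1$, and note that $\tau_k\le2$). It and its consequences therefore remain true after averaging over the sample.

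**Lemma 7.** *Let $0<\ell_1<\ell_*$, and let $I$ be a closed interval disjoint from $\Sigma_{\ell_1}$. There is $\delta>0$ such that, with probability tending to one, the points $x_i$ are at least $N^{-3}$ apart, and $\omega_{jj}(\{x_i\})\le e^{-\delta N}$ whenever $x_i\in I$ and $D_j\ge N\ell_1$.*

*Proof.* The separation follows from a union bound. Choose $\delta$ with $G\nu_{\ell_1}\le\ell_1-3\delta$ on $I$. Given $x_i$, the variables $G(x_i,x_m)$ with $m\ne i$ are independent and have uniformly bounded fourth moments. So for large $L$, with probability tending to one,

$$\frac1N\sum_{m\ne i}\big(G(x_i,x_m)-L\big)_+\le\delta\quad\text{for every }i .$$

Consider the random subset $S$ in the proof of Lemma 3, at depth $\ell_1$. If $x_i\in I\setminus S$ and $\nu_S$ is close enough to $\nu_{\ell_1}$, then $G\nu_S(x_i)\le\ell_1-\delta$. By (5), adding $x_i$ to such a set multiplies its weight by at least $e^{2\delta N-o(N)}$. The other sets have probability exponentially small in $N^2$. Thus $\mathbb P(x_i\notin S)\le e^{-2\delta N+o(N)}$. By (7), $\mathbb P(x_i\notin S)\ge\frac12\omega_{jj}(\{x_i\})$. $\square$

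*Proof of Theorem 1(b).* Compare the small system $x_1,\dots,x_{N-1}$ with the full system $x_1,\dots,x_N$. In each, choose the eigenfunctions by a rule that does not depend on the order of the points. View both from the same uniform index. Their levels interlace, so they share $\ell$ and their relative displacements are tight.

Let the indices now range over the levels of both systems. Define $\hat\varphi_j$ and $\omega_{jk}$ using the measure $\mu$ of the system to which the first index $j$ belongs. Then the derivations of (8), (9) and (13) hold unchanged, and (4) still gives $\omega_{jk}(\mathbb R)=q_{jk}\omega_{kj}(\mathbb R)$.

Let $j$ belong to the small system and $k$ to the full one. By Cauchy–Schwarz, $|\omega_{jk}|(I)\le\omega_{jj}(I)^{1/2}$ for every set $I$. Also $\omega_{kj}-\omega_{jk}$ is an atom at $x_N$ of mass $(q_{kj}-1)\omega_{jk}(\mathbb R)$. So all these data have a joint limit along a subsequence, in which $x_N$ becomes a point $x_*$ with law $\sigma$. The enlarged matrix $P$ has rank at most one. The limit of $\omega_{jk}$ lives on $\Sigma_\ell$, so $P_{jk}$ is holomorphic in the half-plane off $\Sigma_\ell$, while $P_{kj}$ has at most a simple pole at $x_*$.

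The point $x_*$ is independent of the limit of the small system, including $\ell$. It is also independent of the limit of the full system. Indeed, by exchangeability a test function of $x_N$ may be replaced by its average over the sample, and this average tends to a constant. By (14), almost surely neither $P_{jj}$ nor $P_{kk}$ vanishes at $x_*$.

We claim that $P_{jk}$ vanishes at $x_*$ if $x_*\notin\Sigma_\ell$. Up to a null set, this event is covered by countably many events of the form $\{\ell>\ell_1,\ x_*\in\operatorname{int}I\}$, with $I$ as in Lemma 7. On such an event, evaluate (9) at $w=x_N$. The left side tends to zero, because $\hat\varphi_j(x_N)=O(N^4)$ and $\varphi_k(x_N)$ is exponentially small. The remainder tends to zero uniformly in $w\in[-\varrho,\varrho]$, by the norm continuity of $C_w$. The part of $\omega_{jk}$ in $I$ makes an exponentially small contribution to $\Pi_{jk}(x_N)$, and the rest converges. This proves the claim.

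Consequently $F=P_{jk}/P_{kj}$ has a double zero at $x_*$. Apart from this zero, Steps 2–5 of Lemma 5 apply to $F$. In Step 3, $P_{jk}-P_{kj}$ is still holomorphic near the bands and real on them. The moduli $|z_j|$ are constant within each system. They agree between the systems, since otherwise two numbers $z_j$ of the small system would have a real ratio. In Step 4 the signs are already determined within each system. The double zero adds $-2G_\Sigma(\cdot,x_*)$ to $\log|F|$, so Step 5 gives

$$\theta_k=\theta_j+(d_k-d_j)\,\mathbf c-\mathbf h(x_*).\tag{18}$$

It remains to show that the Fourier coefficients of (17) vanish at each nonzero $\mathbf n\in\mathbb Z^g$. If $\mathbf n\cdot\mathbf c\ne0$, this follows from invariance under the flow. If $\mathbf n\cdot\mathbf c=0$, then by (12) the numbers $\chi=e^{2\pi\mathrm i\,\mathbf n\cdot\theta_j}$ and $\chi'=e^{2\pi\mathrm i\,\mathbf n\cdot\theta_k}$ do not depend on the level chosen in either system. Since $d_m=m/c+O(1)$, the coefficient we need is $\mathbb E_\ell\chi'$. Equation (18) and the two independence statements give

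$$\mathbb E_\ell\chi'=e^{-2\pi\mathrm i\,\mathbf n\cdot\mathbf h(x)}\,\mathbb E_\ell\chi\qquad\text{for $\sigma$-almost every }x\notin\Sigma_\ell .$$

The complement of $\Sigma_\ell$ has positive $\sigma$-measure. Otherwise (6) would give $\nu_\ell=\ell\kappa_\ell$, whose density is unbounded by (16). Equation (16) also shows that the exponential takes each value at only finitely many points off $\Sigma_\ell$. Both expectations must therefore vanish. $\square$

*How many bands does a given distribution of parameters have?* The following criteria cover histograms, uniform distributions, and symmetrically truncated normal distributions of $p$.

**Proposition 1.** *Let $\sigma$ have a bounded density $\rho$ in the coordinate $p$, and let $0<\ell<\ell_*$.*

*(a) If $\rho$ is concave on each of $m$ intervals and zero elsewhere, then $\Sigma_\ell$ has at most $m$ bands.*

*(b) If $\rho$ is even and nonincreasing in $|p|$, then $\Sigma_\ell$ has one band.*

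*Proof.* For (a), suppose that $s<t$ lie in an open interval where $\rho$ is concave, and that $\Sigma_\ell\cap[s,t]=\{s,t\}$. The function $\psi=\ell-G\nu_\ell\ge0$ is bounded and harmonic in the strip $0<\operatorname{Im}p<\pi/2$. Let $\psi_0\le\psi$ be the bounded harmonic function with the same boundary values, except that it is zero on $(s,t)$. Its inward normal derivative there is

$$f(p)=\frac{2\ell}\pi+\frac1\pi\int_{\mathbb R\setminus(s,t)}\frac{\psi(p')\,dp'}{\sinh^2(p-p')},$$

which is convex on $[s,t]$. Since $G(s+\mathrm iy,p')$ decreases in $y$ and $\nu_\ell\le\sigma$, we have

$$\psi_0(s+\mathrm iy)\le\psi(s+\mathrm iy)\le G\sigma(s)-G\sigma(s+\mathrm iy)=\pi\rho(s)y+o(y).$$

By Fatou's lemma $f(s)\le\pi\rho(s)$, and likewise at $t$. Hence $f\le\pi\rho$ on $(s,t)$.

On this interval $\nu_\ell=\sigma$, so the inward derivative of $\psi-\psi_0$ is $\pi\rho-f\ge0$. But $\psi-\psi_0$ attains a positive maximum on $(s,t)$, which contradicts Hopf's lemma. So $\Sigma_\ell$ meets the interior of each of the $m$ intervals in a connected set.

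For (b), Eq. (16) with $g=1$, normalized by integrating from the imaginary axis to the band, gives the measure $\kappa$ and the capacity of $[-u,u]$:

$$\kappa^u(dp)=\frac{e^u\,dp}{2\pi\mathbf K(u)\sqrt{\sinh^2u-\sinh^2p}},\qquad c=\frac{\mathbf K'(u)}{\pi\mathbf K(u)} .$$

Using $\sinh^2u$ as the variable of integration, one checks that the uniform law on $[-\epsilon,\epsilon]$ equals $\int_0^\epsilon\kappa^u\,m(u)\,du$, where

$$m(u)=\frac{e^{-u}\,\mathbf K(u)\sinh2u}{\epsilon\sqrt{\sinh^2\epsilon-\sinh^2u}}>0 .$$

Every density in (b) is a mixture of centered uniform ones. It thus has a representation of this form with $m>0$, where $[-\epsilon,\epsilon]$ is its support. The measure $\int_u^\epsilon\kappa^{u'}m(u')\,du'$ then satisfies (6), with $\ell=\int_u^\epsilon m$ and $\Sigma_\ell=[-u,u]$. $\square$

For the uniform law, the mass of this last measure is the integral that defines $u_k$. Lemma 3 and Theorem 1(c) now prove (1).

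Admissibility cannot be replaced by equivalence to an admissible norm. Take $a_i=1$, log-uniform parameters in pairs $\pm x_i$, and $A^\top A=\mathrm{diag}(1,B,1,B,\dots)$. The Hessian splits into an even block and an odd block. For $B=1$ the blocks differ by a positive matrix of rank one, so their levels alternate along the ladder of Theorem 1(c). Changing $B$ slightly rescales the odd block alone, and the spacings then alternate between two values.

*Where are the Vandermonde subsystems?* They are the bands. Ordinary perturbation theory does not show this, because the entries of $H$ that couple two clusters do not shrink with $N$, while the eigenvalues in question are exponentially small.

**Theorem 2.** *Let $\Sigma$ vary through unions of $g$ bands whose lengths in $p$ stay bounded while the gaps tend to infinity. Suppose that the capacity of band $b$, taken alone, tends to $c_b^0$. For uniform $\theta$, the process $\Lambda_\Sigma(\theta)$ converges in law to the union of the $g$ independent ladders*

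$$\{s:\ \theta_b+s\,c_b^0\in\mathbb Z\}.$$

*If then $g\to\infty$ with $\max_bc_b^0/\sum_bc_b^0\to0$, this union, rescaled to unit density, converges to a Poisson process.*

*Proof.* The mass $c_b$ is at most the capacity of band $b$ alone. The potential created on each band by the others therefore tends to zero, and $c_b\to c_b^0$. Moreover $h_b$ is at most the potential $W$ of band $b$ alone, so it is $o(1)$ at distances tending to infinity from that band.

For almost every $\theta$, no two ladders share a point. Fix such a $\theta$ and a point $s_0$ of ladder $b$. Lift $\theta+s_0\mathbf c^0$ so that its $b$th coordinate is zero and the others lie in $(0,1)$. Match gap $r$ with band $r'=r$ if $r<b$, and with band $r'=r+1$ otherwise. Let $\xi_r$ run from the midpoint of its gap to the edge of band $r'$ with $\eta_r=1$, and back with $\eta_r=-1$. Along this arc, coordinate $r'$ of the lift of $\frac12\eta_r\mathbf h(\xi_r)$ passes from $o(1)$ to $1-o(1)$, and the other coordinates remain $o(1)$.

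Consider the sum of these lifts minus $\theta+s\mathbf c$, on the product of the $g-1$ arcs and a small fixed interval around $s_0$. Coordinate $r'$ has opposite signs at the two ends of arc $r$. Coordinate $b$ has opposite signs at the two ends of the interval. The Poincaré–Miranda theorem gives a zero. Thus every point of every ladder is approached by a point of $\Lambda_\Sigma(\theta)$.

By Lemma 6 and stationarity, the intensity of $\Lambda_\Sigma(\theta)$ is at most $c$, which tends to the total intensity of the ladders. So the mean number of other points in a bounded window tends to zero.

Finally, after rescaling, each ladder puts at most one point in a given window. It does so with vanishing probability, at a uniform position, and independently of the other ladders. The law of rare events gives the Poisson limit. $\square$

For example, draw the decay rates from $g$ equally likely log-uniform clusters of one width, placed far apart. By Proposition 1 each cluster holds at most one band, so Theorems 1(b) and 2 give independent ladders. Here each $c_b$ is bounded and $\ell_*=O(1/g)$. The fraction of levels with $c(\ell)\le L$ is therefore $O(L/g)$, and the Poisson limit applies to all but a vanishing fraction of the spectrum. The rigid and the Poisson spectra of [1] are thus the two extremes of a single family of point processes.

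These results have limits. The statistics are averaged over the depth, so $o(N)$ exceptional levels are allowed. We have not treated infinitely many bands, entire kernels, or a range $\epsilon$ that grows with $N$. The subsystem conjecture is proved for the Vandermonde ensemble, and it remains open for models with several kinds of parameter, such as biochemical networks.

Within these limits, sloppy models do form a universality class. The matrix $A$ fixes the domain of analyticity, and the distribution of the parameters fixes the bands. Every other detail affects the limiting local spectrum only through $g$ phases, and for random parameters those phases are uniform.
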